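# A STAIRCASE LAW FOR FALSE ALARMS OF THE LARGEST EIGENVALUE DETECTOR IN POLYNOMIAL-PHASE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random chirp is bounded, circularly symmetric and white, but its samples are not independent. We ask how often the largest eigenvalue detector raises a false alarm when such waveforms are the noise. Each of $M$ antennas receives $N$ samples of its own polynomial-phase waveform of fixed degree $d\ge2$ with independent uniform coefficients, and $M/N$ has a finite limit. For every fixed threshold above the Marchenko–Pastur edge, outside a discrete set, we find the exact asymptotics of the false-alarm probability. The decay is polynomial, the exponent is a staircase function of the threshold, and the constant involves complete exponential sums. For fixed $M$ we also find the exponents at the jumps, using Vinogradov's mean value theorem. Finally, we obtain the smallest total error for channels spread over many antennas, at any non-integer signal-to-noise ratio above the detection limit.

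***Index Terms***— Sensor array, spectrum sensing, random matrix, chirp, Weyl sum, large deviations

## 1. INTRODUCTION

A multi-antenna receiver can detect an unknown signal by comparing the largest eigenvalue $\hat\lambda_1$ of its sample covariance matrix (SCM) with a threshold. In Gaussian noise, the limit of $\hat\lambda_1$ [2] and the error exponents of tests based on it [3] are well understood.

Heimann, Leshem, Zehavi and Weiss [1] bounded the false-alarm probability ($P_{FA}$) and the misdetection probability ($P_{MD}$) for white sub-Gaussian (SG) signals and noise. Both bounds decay exponentially in the number of samples. Sharp leading constants for SG matrices were recently obtained in [4]. These arguments treat the time samples as independent. However, the SG examples listed in [1] include chirps and polynomial-phase waveforms, which are white although a few numbers determine all their samples. This suggests asking what happens to $P_{FA}$ when the noise is of that kind.

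The bulk spectrum of such matrices has been studied. Adhikari, Lemm and Yau [5] proved the Marchenko–Pastur law for a model with quadratic phases. Adhikari and Lemm [6] proved a local law for degree $d\ge18$, and noted that their failure probability does not decay at an arbitrary polynomial rate. For dependent coordinates in general, Chafaï and Tikhomirov [7] gave conditions for the convergence of $\hat\lambda_1$, and Tracy–Widom limits were proved in [8, 9]. The latter require quadratic forms to concentrate outside events of superpolynomially small probability, which fails for every fixed $d$. To our knowledge, not even the order of the upper tail of $\hat\lambda_1$ was known for polynomial phases.

Our main result is an asymptotically exact formula for this tail. To leading order, a false alarm occurs when the smallest sufficient group of antennas receives strongly correlated waveforms. The principle that a few large entries create an outlier is known for Wigner matrices with independent entries [10, 11]. Here it must be established for entries that are Weyl sums, and with an error probability below every power of $N$. We combine the barrier method [12, 13], Talagrand's inequality [14], a discrete version of the method of random characteristics [15], and classical major-arc approximations.

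Section 2 describes the model, and Section 3 states and proves the results. Section 4 works out two examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION

For $1\le i\le M$ and $1\le n\le N$, the hypotheses are

$$\mathcal H_0:\ x_i[n]=v_i[n],\qquad \mathcal H_1:\ x_i[n]=v_i[n]+h_is[n].\tag{1}$$

The channel $h$ and the signal $s$ are deterministic. The signal power is $\Gamma=\|s\|^2/N$, and the received signal-to-noise ratio (SNR) is $\rho=\|h\|^2\Gamma$. With $X=(x_i[n])$, the statistic is $\hat\lambda_1=\lambda_1(XX^H/N)$. For a threshold $\delta$,

$$P_{FA}=\mathbb P\{\hat\lambda_1>\delta\mid\mathcal H_0\},\qquad P_{MD}=\mathbb P\{\hat\lambda_1<\delta\mid\mathcal H_1\}.$$

Fix $d\ge2$ and put $D=d(d+1)/2$. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and $\alpha(x)=\sum_{l=1}^d\alpha_lx^l$ for a coefficient vector $\alpha$. The noise is

$$v_i[n]=e\big(\phi_i+\alpha_i(n)\big),\tag{2}$$

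where all $\phi_i\in\mathbb R/\mathbb Z$ and $\alpha_i\in(\mathbb R/\mathbb Z)^d$ are independent and uniform. The case $d=2$ is chirp noise. This is an idealized model of separated sensors, each dominated by its own interferer.

Let $u_i=N^{-1/2}[v_i[1],\dots,v_i[N]]^T$. For an index set $B$, let $U_B$ have the columns $u_i$, $i\in B$, and let $S_B=U_BU_B^H$. Write $[M]=\{1,\dots,M\}$. Under $\mathcal H_0$ we have $\hat\lambda_1=\|S_{[M]}\|$, and

$$u_i^Hu_j=e(\phi_j-\phi_i)W_N(\alpha_j-\alpha_i),\qquad W_N(\alpha)=\frac1N\sum_{n=1}^Ne(\alpha(n)).\tag{3}$$

Without an argument, $W_N$ denotes this Weyl sum at a uniform $\alpha$.

Throughout, $N\to\infty$ and $M/N\to c\in[0,\infty)$. A fixed array corresponds to $c=0$. The Marchenko–Pastur edge is $\lambda_+=(1+\sqrt c)^2$. Every threshold $\delta>\lambda_+$ can be written uniquely through the spike map of [2]:

$$\delta=\psi(\theta)\triangleq\theta+\frac{c\,\theta}{\theta-1},\qquad\theta>1+\sqrt c.\tag{4}$$

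For $r\in(\mathbb Q/\mathbb Z)^d$, let $\mathfrak S(r)$ be the average of $e(r(n))$ over a period. For $\beta\in\mathbb R^d$, let $\mathfrak I(\beta)=\int_0^1e(\beta(x))\,dx$. Given a non-integer $\theta>1$, put $k=\lceil\theta\rceil$ and $r_1=\beta_1=0$, and define

$$\mathcal K(r,\beta)=\big[\mathfrak S(r_j-r_i)\,\mathfrak I(\beta_j-\beta_i)\big]_{i,j=1}^k,$$

$$C_d(\theta)=\sum_{r_2,\dots,r_k\in(\mathbb Q/\mathbb Z)^d}\operatorname{vol}\big\{(\beta_2,\dots,\beta_k)\in\mathbb R^{d(k-1)}:\lambda_1(\mathcal K(r,\beta))>\theta\big\}.\tag{5}$$

The symbol $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-K})$ for every $K$.

## 3. NEW PERFORMANCE RESULTS

**Theorem 1** ($P_{FA}$ staircase)**.** *For the noise (2), let $\delta=\psi(\theta)$, where $\theta>1+\sqrt c$ is fixed and is not an integer. Let $k=\lceil\theta\rceil$ and assume $M\ge k$. Then $0<C_d(\theta)<\infty$ and*

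$$P_{FA}\sim C_d(\theta)\binom Mk N^{-(k-1)D}.\tag{6}$$

**Theorem 2** ($P_{FA}$ at the jumps)**.** *For the noise (2), let $M$ be fixed and let $\delta=k$ be an integer with $2\le k<M$. Then*

$$P_{FA}\asymp N^{-(k-1)D}\,\mathbb E|W_N|^{(k-1)d}=N^{-(k-1)D-\min\{(k-1)d/2,\ D\}+o(1)}.\tag{7}$$

**Theorem 3** ($P_{MD}$ and total error)**.** *For the noise (2), let $\rho>0$ be fixed, and assume $\max_i|h_i|\le N^{-\gamma}\|h\|$ for a fixed $\gamma>0$. Let $\delta=\psi(\theta)$ with $\theta>1+\sqrt c$ fixed. If $\theta<1+\rho$, then $P_{MD}=O(N^{-K})$ for every $K$. If $\theta>1+\rho$, then $P_{MD}\to1$. If $\rho>\sqrt c$ is not an integer and $k=\lceil\rho\rceil+1$, then*

$$\inf_\delta\,(P_{FA}+P_{MD})\sim C_d(1+\rho)\binom Mk N^{-(k-1)D}.\tag{8}$$

*Remark 1.* For $c>0$, (6) has order $N^{1-(k-1)(D-1)}$. Raising the threshold changes only the constant until $\theta$ crosses an integer. The decay exponent then jumps by $D-1$.

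*Remark 2.* Any $d+1$ samples of (2) are independent and uniform on the circle, because a nonsingular integer Vandermonde matrix preserves the uniform measure on the torus. Hence no fixed order of independence can replace full independence in the exponential $P_{FA}$ bound of [1].

*Remark 3.* Pure tones ($d=1$) behave differently: for $c>0$, $\hat\lambda_1$ grows without bound [16].

*Remark 4.* We do not determine $P_{FA}$ at integer $\theta$ when $M\to\infty$. Theorem 3 does not cover fixed arrays, since its channel condition forces $M\ge N^{2\gamma}$.

The proofs use the graph $\mathcal G_\eta$ that joins $i\ne j$ when $|u_i^Hu_j|>\eta$. Let $J$ range over the components of its restriction to a set $B$. Gershgorin's theorem, applied to the entries of $U_B^HU_B$ between different components, gives

$$\|S_B\|\le\max_J\|S_J\|+|B|\eta,\qquad\text{where }\|S_J\|\le|J|.\tag{9}$$

We also need three lemmas.

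**Lemma 1** (Properties of polynomial phases)**.** *Let $u=u_1$.*

1. *$\mathbb Euu^H=I/N$, and $\operatorname{Var}(u^HAu)\le N^{-2}\operatorname{tr}A^2$ for Hermitian $A$. In particular, $\mathbb E|x^Hu|^4\le2\|x\|^4/N^2$.*
2. *There is $C=C(d)$ such that $\mathbb P\{|W_N|\ge\eta\}\le\eta^{-C}N^{-D}$ for $0<\eta\le1/2$.*
3. *There is $x_0\in(0,1/2]$ such that $\mathbb P\{1-|W_N|\le x\}\asymp x^{d/2}N^{-D}$, uniformly for $0<x\le x_0$ and large $N$.*
4. *For non-integer $\theta>1$ and $k=\lceil\theta\rceil$, we have $N^{(k-1)D}\,\mathbb P\{\|S_{[k]}\|>\theta\}\to C_d(\theta)\in(0,\infty)$. Moreover, $C_d$ is continuous at $\theta$.*

*Proof.* (1) The mean follows by averaging over the linear coefficient. The equations $n_1+n_2=n_3+n_4$ and $n_1^2+n_2^2=n_3^2+n_4^2$ force $\{n_1,n_2\}=\{n_3,n_4\}$. Expanding the variance therefore gives $N^{-2}\sum_{n\ne n'}|A_{nn'}|^2$.

(2) We use Weyl's inequality in the following form [17, Prop. 4.3], where multiplying by $d!$ converts binomial coefficients to monomial ones. There is $C_0=C_0(d)$ such that $|W_N(\alpha)|\ge\eta$ implies

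$$\operatorname{dist}(q\alpha_l,\mathbb Z)\le\eta^{-C_0}N^{-l}\quad(1\le l\le d)\quad\text{for some integer }1\le q\le\eta^{-C_0}.\tag{10}$$

Since $q\alpha$ is uniform, a union bound over $q$ proves the claim.

(3) Write $\beta^{(N)}=(\beta_l/N^l)_{l\le d}$. Splitting $n$ into residue classes and taking Riemann sums gives

$$W_N(r+\beta^{(N)})\to\mathfrak S(r)\mathfrak I(\beta)\tag{11}$$

for each rational $r$, uniformly for bounded $\beta$.

If $\|\beta\|_1\le\sqrt x/(2\pi)$, then $\operatorname{Re}W_N(\beta^{(N)})\ge1-x$. This proves the lower bound.

Conversely, let $|W_N(\alpha)|\ge1-x\ge1/2$. By (10), $\alpha=r+\beta^{(N)}$ with $r$ in a fixed finite set and $\beta$ in a fixed cube. The limit in (11) has modulus one only if $e(r(n))$ is constant and $\beta=0$. By compactness, for small $x_0$ and large $N$, the sequence $e(r(n))$ is constant and $\|\beta\|_1\le1/4$. Using $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, we get

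$$2x\ge1-|W_N(\alpha)|^2\ge\frac8{N^2}\sum_{n,n'}\big(\beta(n/N)-\beta(n'/N)\big)^2.$$

This quadratic form in $\beta$ converges to a positive definite one. Hence $\|\beta\|=O(\sqrt x)$, which proves the upper bound.

(4) By (3), $\|S_{[k]}\|$ is the largest eigenvalue of $[W_N(\alpha_j-\alpha_i)]$, and we may take $\alpha_1=0$. Put $\eta=(\theta-k+1)/k$. If $\|S_{[k]}\|>\theta$, then $[k]$ is connected in $\mathcal G_\eta$ by (9). Applying (10) along paths, we obtain constants $Q,R$ such that

$$\alpha_i=r_i+\beta_i^{(N)},\qquad Qr_i=0,\qquad\|\beta_i\|_\infty\le R\qquad(2\le i\le k).$$

This representation is unique for large $N$, and its Jacobian is $N^{-(k-1)D}$.

For each $r$, the function $\det(\theta I-\mathcal K(r,\beta))$ is real analytic in $\beta$. It equals $(\theta-1)^k\ne0$ at $\beta_i=(i-1,0,\dots,0)$, so its zero set is null. By (11) and dominated convergence, the scaled probability tends to the finite quantity obtained by restricting (5) to $Qr_i=0$ and $\|\beta_i\|_\infty\le R$. The same argument applies to every multiple of $Q$ and every larger $R$. The limit therefore equals the whole of (5).

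The limit is positive because $\lambda_1(\mathcal K(0,0))=k>\theta$. Continuity follows because one pair $Q,R$ serves a neighborhood of $\theta$ and the level sets are null. □

**Lemma 2** (Deleting a few antennas)**.** *Fix $b>\lambda_+$. W.o.p. there is $B_0\subset[M]$ with $|B_0|=O(\log^2N)$ and $\|S_{[M]\setminus B_0}\|\le b$.*

*Proof.* We have $\inf_{0<m<1}\{1/m+c/(1-m)\}=\lambda_+$. Thus we can fix $m,\epsilon>0$ with $m+2\epsilon<1$ such that the numbers

$$z_n=\frac1m+n\Delta,\qquad\Delta=\frac1N\Big(\frac1{1-m-2\epsilon}+\epsilon\Big)$$

satisfy $z_M\le(1-2\epsilon)b$ for large $N$.

First, we run a barrier argument that may reject vectors. Let $A_0=0$ and $G_n=(z_nI-A_{n-1})^{-1}$. If $u_n^HG_nu_n\le m+2\epsilon$, put $A_n=A_{n-1}+u_nu_n^H$. Otherwise reject $u_n$ and put $A_n=A_{n-1}$. By induction, $A_n\prec z_nI$.

Let $\Phi_n=N^{-1}\operatorname{tr}(z_nI-A_n)^{-1}$, so that $\Phi_0=m$. The resolvent identity and the Sherman–Morrison formula give

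$$\frac{\operatorname{tr}G_n}N\le\Phi_{n-1}-\frac{\Delta\operatorname{tr}G_n^2}N,\qquad\Phi_n\le\frac{\operatorname{tr}G_n}N+\frac{u_n^HG_n^2u_n}{N(1-m-2\epsilon)}.$$

Consequently

$$\mathbb E[\Phi_n\mid u_1,\dots,u_{n-1}]\le\Phi_{n-1}-\epsilon N^{-2}\operatorname{tr}G_n^2.\tag{12}$$

By the maximal inequality for nonnegative supermartingales, $\max_n\Phi_n<m+\epsilon$ with probability at least $\epsilon/(m+\epsilon)\ge\epsilon$.

When $\Phi_{n-1}<m+\epsilon$, Chebyshev's inequality and Lemma 1(1) bound the conditional probability of rejection by $\epsilon^{-2}N^{-2}\operatorname{tr}G_n^2$. Summing (12) shows that the expected number of such rejections is at most $\epsilon^{-3}$. Let $\mathcal A$ be the compact set of samples for which deleting at most $2\epsilon^{-4}$ vectors leaves $\|\sum u_iu_i^H\|\le z_M$. Markov's inequality gives $\mathbb P(\mathcal A)\ge\epsilon/2$.

Second, we apply Talagrand's convex distance inequality [14, Thm. 4.1.1]. It states that, with probability at least $1-e^{-a^2/4}/\mathbb P(\mathcal A)$, the sample $(u_i)$ admits a finitely supported law $\mathbb P'$ on samples $(u_i')\in\mathcal A$ such that

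$$\sum_ia_i^2\le a^2,\qquad a_i\triangleq\mathbb P'\{u_i'\ne u_i\}.$$

Take $a=\log N$. Let $a_i'$ be the $\mathbb P'$-probability that $u_i'$ is deleted, so that $\sum_ia_i'\le2\epsilon^{-4}$. For each $(u_i')$, the sum of $u_iu_i^H$ over the undeleted indices with $u_i'=u_i$ is at most $z_MI$. Averaging over $\mathbb P'$ yields

$$\sum_i(1-a_i-a_i')\,u_iu_i^H\preceq z_MI,$$

and this remains true when negative weights are replaced by zero. The set $B_0=\{i:\max(a_i,a_i')>\epsilon\}$ has at most $\epsilon^{-2}\log^2N+2\epsilon^{-5}$ elements, and $\|S_{[M]\setminus B_0}\|\le z_M/(1-2\epsilon)\le b$. □

For the last lemma, add a deterministic vector $u_0$ with $\|u_0\|\le1$. Put $\mu=\log^{-5}N$ and consider $\mathcal G_\mu$ on $\{0,\dots,M\}$. Let $\mathcal E_L$ be the event that every component has at most $L$ vertices. Given $b>\lambda_+$, call $B$ *admissible* if it is a union of components, $0\in B$, $|B|\le\log^3N$ and $\|S_{B^c}\|\le b$.

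**Lemma 3** (Restoring the deleted antennas)**.** *Fix $L\ge1$, $\epsilon>0$ and $\lambda_+<b<\delta=\psi(\theta)$. W.o.p., if $\mathcal E_L$ holds, then every admissible $B$ satisfies*

$$\big\|U_B^H(\delta I-S_{B^c})^{-1}U_B-\theta^{-1}U_B^HU_B\big\|\le\epsilon.\tag{13}$$

*Proof.* Fix $0<m\le1/(20L(1+c))$ and a deterministic set $B\ni0$ with $|B|\le\log^3N$. Relabel the vectors so that $B^c=\{1,\dots,M'\}$ and the members of $B$ come afterwards.

First, we construct a resolvent that is almost a martingale. Put $t_0=1/m$ and $H_0=mI$. For $1\le l\le M'$, define

$$\Delta_l=\frac1{N+\operatorname{tr}H_{l-1}},\quad t_l=t_{l-1}-\Delta_l,\quad\tilde H_l=(t_lI+S_{[l-1]})^{-1},\quad H_l=(t_lI+S_{[l]})^{-1}.$$

For large $N$ we have $t_l\ge1/(2m)$. Hence these matrices have norm at most $2m$, and $\|\tilde H_l-H_{l-1}\|\le1/N$. The increments are

$$Y_l\triangleq H_l-H_{l-1}=\Delta_l\tilde H_lH_{l-1}-\frac{\tilde H_lu_lu_l^H\tilde H_l}{1+u_l^H\tilde H_lu_l}.\tag{14}$$

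Let $\mathbb E_l$ denote expectation over $u_l$ alone. For $x,y$ in the unit ball that do not depend on $u_l$,

$$|x^HY_ly|\le|x^H\tilde H_lu_l|\,|y^H\tilde H_lu_l|+1/N,\tag{15}$$

$$\mathbb E_l|x^HY_ly|^2=O(N^{-2}),\qquad\mathbb E_l\,x^HY_ly=O(N^{-3/2}).\tag{16}$$

The second moment bound follows from (15) and Lemma 1(1). For the mean, replace the denominator in (14) by $1+N^{-1}\operatorname{tr}H_{l-1}$. The two denominators are at least one and differ by $O(N^{-1/2})$ in $L^2$, again by Lemma 1(1). By Cauchy–Schwarz, the replacement costs $O(N^{-3/2})$. The remaining mean is $\Delta_lx^H\tilde H_l(H_{l-1}-\tilde H_l)y=O(N^{-2})$.

Second, we control truncated increments. For a pair $i,j$, possibly equal, and $l<\min(i,j)$, put

$$\xi_l^{ij}=u_i^HY_lu_j\cdot\mathbf 1\{|u_i^HY_lu_j|\le5\mu^2\}.$$

Condition on $u_i,u_j$. By (16), the absolute conditional means sum to $O(N^{-1/2}+N^{-1}\mu^{-2})=o(\mu)$, and the conditional variances sum to $O(1/N)$.

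Freedman's inequality [18] states that a real martingale starting at zero, with increments bounded by $R$ and total conditional variance at most $V$, reaches modulus $a$ with probability at most $2\exp\{-a^2/(2V+2Ra/3)\}$. Apply it to the centered real and imaginary parts with $R=10\mu^2$ and $a=\mu/8$. We obtain

$$\Big|\sum_{l\le n}\xi_l^{ij}\Big|\le\frac\mu2\qquad\text{for all }n\le M'\text{ and }i,j>n,\tag{17}$$

except with probability $\exp(-\Omega(\log^5N))$.

Also $|\operatorname{tr}Y_l|\le1$. Azuma's inequality and (16) give $\max_l|N^{-1}\operatorname{tr}H_l-m|\le N^{-1/3}$, except with probability $\exp(-\Omega(N^{1/3}))$. In that case

$$t_{M'}=t+o(1),\qquad t\triangleq\frac1m-\frac c{1+m}.\tag{18}$$

There are only $\exp(O(\log^4N))$ choices of $B$. Thus w.o.p. (17) and (18) hold uniformly for all of them.

Third, we remove the truncation deterministically. Assume $\mathcal E_L$ and (17). We claim that

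$$|u_i^H(H_n-mI)u_j|\le\mu\tag{19}$$

whenever $i,j>n$ and no vertex $l\le n$ shares a component with both $i$ and $j$.

The claim is trivial for $n=0$, and we proceed by induction. If $l\le n$ lies outside the component of $i$, then $|u_i^Hu_l|\le\mu$, and (19) applies to the pair $i,l$ at time $l-1$. Therefore

$$|u_i^H\tilde H_lu_l|\le m\mu+\mu+1/N\le2\mu.$$

The same holds for $j$. If $l$ lies outside both components, (15) gives $|u_i^HY_lu_j|\le5\mu^2$, so this increment is not truncated. There are at most $2L$ other indices $l\le n$. Each lies outside one of the two components, so its increment has modulus at most $4m\mu+1/N$. The left side of (19) is thus at most $\mu/2+2L(4m\mu+1/N)\le\mu$, as claimed.

If $B$ is admissible, (19) applies at $n=M'$ to all $i,j\in B$. We have $|B|\mu\to0$, and $\|U_B\|^2\le L+1$ by (9). With (18), this gives

$$\big\|U_B^H\big[(tI+S_{B^c})^{-1}-mI\big]U_B\big\|=o(1)\tag{20}$$

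uniformly in $B$.

Finally, we move to the point $\delta$. Let $\nu$ be the Marchenko–Pastur probability law with mean $c$, supported in $[0,\lambda_+]$. For $c=0$ it is the unit mass at zero. Its transform $g(z)=\int(z-x)^{-1}d\nu(x)$ is the solution of $z=1/g+c/(1-g)$ that vanishes at infinity. Hence

$$\int\frac{d\nu(x)}{t+x}=m,\qquad\int\frac{d\nu(x)}{\delta-x}=\frac1\theta.$$

As $m$ varies, $t$ covers a half-line. The functions $(t+x)^{-1}$ then span a dense subspace of $C[0,b]$, since a signed measure that annihilates them has all moments zero. Approximate $(\delta-x)^{-1}$ on $[0,b]$ within $\epsilon/(4(L+1))$ by a finite linear combination of them. Applying (20) to each term proves (13). □

*Proof of Theorem 1.* Take $u_0=0$ and put $p_N=\binom MkN^{-(k-1)D}$. Then $N^{-(k-1)D}\le p_N=O(1/N)$.

The differences $\alpha_j-\alpha_i$ along the edges of a tree are independent and uniform. By Lemma 1(2), for fixed $l>k$ the expected number of connected $l$-sets in $\mathcal G_\mu$ is

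$$O\big(M^l(\mu^{-C}N^{-D})^{l-1}\big)=o(p_N).\tag{21}$$

In particular, $\mathcal E_k$ fails with probability $o(p_N)$.

Fix $b\in(\lambda_+,\delta)$ and $\zeta>0$ with $k-1<\theta-\zeta$ and $\theta+\zeta<k$. Outside an event of probability $o(p_N)$, we have $\mathcal E_k$ and the conclusions of Lemmas 2 and 3, with $L=k$ and $\epsilon=\zeta/(2\theta)$.

For admissible $B$, the inequality $\hat\lambda_1>\delta$ is equivalent to $\|U_B^H(\delta I-S_{B^c})^{-1}U_B\|>1$. Therefore (13) gives

$$\|S_B\|>\theta+\zeta/2\ \Longrightarrow\ \hat\lambda_1>\delta\ \Longrightarrow\ \|S_B\|>\theta-\zeta/2.\tag{22}$$

Let $Z(\tau)$ count the $k$-sets $J\subset[M]$ with $\|S_J\|>\tau$. For any $k$-set $J$, the union of the components meeting $B_0\cup J\cup\{0\}$ is admissible. So $Z(\theta+\zeta)\ge1$ implies a false alarm. Conversely, by (22) and (9), a false alarm requires a component $J$ with $\|S_J\|>\theta-\zeta>k-1$. This component has exactly $k$ vertices. Hence

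$$\mathbb P\{Z(\theta+\zeta)\ge1\}-o(p_N)\le P_{FA}\le\mathbb P\{Z(\theta-\zeta)\ge1\}+o(p_N).\tag{23}$$

For fixed $\tau\in(k-1,k)$, Lemma 1(4) gives $\mathbb EZ(\tau)\sim C_d(\tau)p_N$. By (9), every counted set is connected in $\mathcal G_\mu$ for large $N$. In $\mathbb E[Z(Z-1)]$, disjoint pairs contribute $O(p_N^2)$ by independence, and overlapping pairs contribute $o(p_N)$ by (21). Bonferroni's inequality gives $\mathbb P\{Z(\tau)\ge1\}\sim C_d(\tau)p_N$. Letting $\zeta\to0$ in (23) and using the continuity of $C_d$ proves (6). □

*Proof of Theorem 2.* Put $p_N'=N^{-(k-1)D}\,\mathbb E|W_N|^{(k-1)d}$. Lemma 1(3) shows that $N^{-kD}=O(p_N')$. For fixed $i$, the variables $|u_i^Hu_l|$, $l\ne i$, are independent copies of $|W_N|$.

For the lower bound, let $w_l=|u_1^Hu_l|$. Testing $S_{[M]}$ on $u_1$ gives $\hat\lambda_1\ge1+\sum_{l=2}^{k+1}w_l^2$. This exceeds $k$ if $w_{k+1}>0$ and

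$$1-w_l\le x_0w_{k+1}^2/k\qquad(2\le l\le k).$$

Conditioning on $w_{k+1}$ and applying Lemma 1(3) gives $P_{FA}=\Omega(p_N')$.

For the upper bound, use $\mathcal G_\eta$ on $[M]$ with $\eta=x_0/M$. By Lemma 1(2), a component with more than $k$ vertices has probability $O(N^{-kD})$. Two components with $k$ vertices have probability $O(N^{-2(k-1)D})$. Both are $O(p_N')$.

In the remaining case, (9) shows that a false alarm requires a component $J$ with

$$|J|=k,\qquad\|S_J\|>k-x_0,\qquad\|S_{J^c}\|\le k-1/2.$$

The matrix $kI-U_{[M]}^HU_{[M]}$ is then not positive semidefinite, while its $J^c$ block is at least $I/2$. Taking the Schur complement gives

$$k-\|S_J\|<2\|U_J^HU_{J^c}\|^2\le2M^2|u_i^Hu_j|^2$$

for some $i\in J$ and $j\notin J$. For each $l\in J\setminus\{i\}$ we also have $\|S_J\|\le(1+|u_i^Hu_l|)+(k-2)$. Hence

$$1-|u_i^Hu_l|\le\min\{x_0,\ 2M^2|u_i^Hu_j|^2\}\qquad(l\in J\setminus\{i\}).$$

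For each of the finitely many choices of $J,i,j$, independence and Lemma 1(3) bound the probability of these inequalities by $O(p_N')$.

It remains to evaluate the moment. Vinogradov's mean value theorem, proved by Bourgain, Demeter and Guth [19, Thm. 1.1], gives $\mathbb E|W_N|^{2D}\le N^{-D+o(1)}$. By Hölder's inequality and $|W_N|\le1$,

$$\mathbb E|W_N|^p\le N^{-\min\{p/2,\,D\}+o(1)}\qquad(p\ge2).$$

The matching lower bound follows from Jensen's inequality with $\mathbb E|W_N|^2=1/N$, and from Lemma 1(3). □

*Proof of Theorem 3.* Take $u_0=s/\|s\|$ and $g_i=h_i\sqrt\Gamma$. Then $\sum_i|g_i|^2=\rho$ and $\max_i|g_i|=O(N^{-\gamma})$. Multiplying the $u_i$ by independent uniform signs $\sigma_i$ preserves their law, so we may write

$$\hat\lambda_1=\Big\|\sum_{i=1}^M(\sigma_iu_i+g_iu_0)(\sigma_iu_i+g_iu_0)^H\Big\|.$$

By Lemma 1(1), a noise vector is adjacent in $\mathcal G_\mu$ to a given unit vector with probability at most $2\mu^{-4}N^{-2}$. Counting trees on $L+1$ vertices, rooted at $0$ when they contain it, gives $\mathbb P(\mathcal E_L^c)\le N^{1-L+o(1)}$.

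Fix $b\in(\lambda_+,\delta)$, a large $L$ and a small $\epsilon$. Condition on vectors $u_i$ for which $\mathcal E_L$ and the conclusions of Lemmas 2 and 3 hold. Let $B$ be the union of the components meeting $B_0\cup\{0\}$. Dropping the antennas in $B$ gives

$$\hat\lambda_1\ge\|S_{B^c}+V\Xi V^H\|,\tag{24}$$

where

$$V=[u_0,\ y],\qquad y=\sum_{i\in B^c}\sigma_i\bar g_iu_i,\qquad\Xi=\begin{bmatrix}\rho'&1\\1&0\end{bmatrix},\qquad\rho'=\sum_{i\in B^c}|g_i|^2=\rho-o(1).$$

Put $G=(\delta I-S_{B^c})^{-1}$ and $F=\det(I_2-\Xi V^HGV)$. The matrix $G^{1/2}V\Xi V^HG^{1/2}$ has at most one positive eigenvalue. Thus the right side of (24) is above $\delta$ if $F<0$, and below $\delta$ if $F>0$.

Let $T=G^{1/2}U_{B^c}\operatorname{diag}(\bar g_i)$, so that $G^{1/2}y=T\sigma$. We have

$$\|T\|=O(N^{-\gamma}),\qquad\tau\triangleq\|T\|_F^2=\sum_{i\in B^c}|g_i|^2u_i^HGu_i=O(1).$$

Hoeffding's inequality gives $|u_0^HGy|\le\epsilon$ w.o.p. over the signs. Since $\|T^HT\|_F=O(N^{-\gamma})$, the Hanson–Wright inequality [20] gives $|y^HGy-\tau|\le\epsilon$ w.o.p. Also $|u_0^HGu_0-1/\theta|\le\epsilon$ by (13). Therefore

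$$F=1-\frac{\rho+\tau}\theta+O(\epsilon).\tag{25}$$

To estimate $\tau$, take $i\in B^c$ and let $J$ be its component. The set $B\cup J$ is admissible, so $\chi\triangleq u_i^H(\delta I-S_{B^c\setminus J})^{-1}u_i=1/\theta+O(\epsilon)$. Monotonicity of the inverse and the Sherman–Morrison formula give

$$u_i^HGu_i\ge\frac\chi{1-\chi}=\frac1{\theta-1}+O(\epsilon),\tag{26}$$

with equality if $J=\{i\}$. Thus $F\le1-\rho/(\theta-1)+O(\epsilon)$. For $\theta<1+\rho$ and small $\epsilon$, this is negative. Hence $P_{MD}\le N^{1-L+o(1)}$ for every $L$.

Now let $\theta>1+\rho$. The expected number of edges of $\mathcal G_\mu$ is at most $M^2\mu^{-C}N^{-D}+2M\mu^{-4}N^{-2}\to0$. Theorem 1 gives $\|S_{[M]}\|\le b$ with probability tending to one. On these events we may take $B=\{0\}$, and (24) and (26) become equalities. Then $F=1-\rho/(\theta-1)+O(\epsilon)>0$, so $P_{MD}\to1$.

For (8), let $p_N=\binom MkN^{-(k-1)D}$ and take a small $\zeta>0$. The threshold $\psi(1+\rho-\zeta)$ has total error $(C_d(1+\rho-\zeta)+o(1))p_N$. By monotonicity, every threshold above $\psi(1+\rho+\zeta)$ has $P_{MD}\ge1-o(1)$, and every other threshold has $P_{FA}\ge(C_d(1+\rho+\zeta)-o(1))p_N$. Letting $\zeta\to0$ completes the proof. □

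## 4. EXAMPLES

We evaluate the theorems for chirp noise, where $d=2$ and $D=3$.

First take $M=4$, the array size used in [1]. Since $\mathbb E|W_N|^2=1/N$ and $\mathbb E|W_N|^4=(2N-1)/N^3$, Theorems 1 and 2 cover every threshold between the noise power and the largest possible value of $\hat\lambda_1$ under $\mathcal H_0$:

| Threshold $\delta$ | $(1,2)$ | $2$ | $(2,3)$ | $3$ | $(3,4)$ |
|---|---|---|---|---|---|
| Order of $P_{FA}$ | $N^{-3}$ | $N^{-4}$ | $N^{-6}$ | $N^{-8}$ | $N^{-9}$ |

With independent samples of the same marginal law, all five probabilities would decay exponentially.

Next let $M/N\to1/4$, so that $\lambda_+=9/4$. The first three steps are:

| Threshold $\delta$ | $(9/4,\ 5/2)$ | $(5/2,\ 27/8)$ | $(27/8,\ 13/3)$ |
|---|---|---|---|
| Order of $P_{FA}$ | $N^{-1}$ | $N^{-3}$ | $N^{-5}$ |

If the channel gains have equal magnitudes, Theorem 3 shows that the smallest total error has order $N^{-1}$ for $1/2<\rho<1$, and order $N^{-3}$ for $1<\rho<2$.

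## 5. CONCLUSION

In polynomial-phase noise of degree at least two with independent uniform coefficients, any fixed threshold above the Gaussian edge still makes $P_{FA}$ vanish. The rate, however, is polynomial. Away from the jumps it is set by the number of antennas that must be correlated to cross the threshold, and we found it together with its constant. For fixed arrays, the rates at the jumps are given by moments of Weyl sums. The jumps for growing arrays, and misdetection when the channel is concentrated on a few antennas, are left open.

## 6. REFERENCES

[1] R. Heimann, A. Leshem, E. Zehavi, and A. J. Weiss, "Non-asymptotic performance bounds of eigenvalue based detection of signals in non-Gaussian noise," in *Proc. IEEE ICASSP*, 2016.

[2] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

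[3] P. Bianchi, M. Debbah, M. Maïda, and J. Najim, "Performance of statistical tests for single-source detection using random matrix theory," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] M. Webb and M. Lynch-Davies, "Sharp tail bounds for the extreme singular values of sub-Gaussian matrices," arXiv:2612.40048.

[5] A. Adhikari, M. Lemm, and H.-T. Yau, "Global eigenvalue distribution of matrices defined by the skew-shift," *Anal. PDE*, vol. 14, 2021.

[6] A. Adhikari and M. Lemm, "A local law for singular values from Diophantine equations," arXiv:2005.04102.

[7] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," *Probab. Theory Related Fields*, vol. 170, 2018.

[8] G. Chen and X. Lyu, "Tracy-Widom law for sample covariance matrices under quadratic form concentration," arXiv:2610.41416.

[9] Y. Ma, L. Yu, and W. Zhou, "Sample covariance matrices under quadratic-form concentration: An anisotropic local law and Tracy-Widom fluctuations at a random edge," arXiv:2612.24223.

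[10] F. Augeri, "Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails," *Electron. J. Probab.*, vol. 21, 2016.

[11] S. Diaconu, "More limiting distributions for eigenvalues of Wigner matrices," arXiv:2203.08712.

[12] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[13] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[14] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[15] P. von Soosten and S. Warzel, "Random characteristics for Wigner matrices," *Electron. Commun. Probab.*, vol. 24, 2019.

[16] G. H. Tucci and P. A. Whiting, "Eigenvalue results for large scale random Vandermonde matrices with unit complex entries," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

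[17] B. Green and T. Tao, "The quantitative behaviour of polynomial orbits on nilmanifolds," *Ann. of Math.*, vol. 175, 2012.

[18] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[19] J. Bourgain, C. Demeter, and L. Guth, "Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three," *Ann. of Math.*, vol. 184, 2016.

[20] M. Rudelson and R. Vershynin, "Hanson-Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
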